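\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, esint}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\cG{\mathcal{G}}
\newcommand\cL{\mathcal{L}}
\newcommand\cS{\mathcal{S}}
\newcommand\bR{\mathbb{R}}
\newcommand\fC{\mathfrak{C}}
\newcommand\fL{\mathfrak{L}}
\newcommand\one{\mathbf{1}}

\title{Neural Networks for Variational Inequalities:\\ Convergence of Second Derivatives and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks that solve parabolic variational inequalities by minimizing a residual loss. For linear operators, Zhao and Zheng (2025) obtained convergence in $H^{0,1}$, assuming that the solution is classical and that the residuals of the networks satisfy uniform bounds. We delete one term from their loss and add another, which penalizes violations of the Lewy--Stampacchia inequality. Under assumptions on the data alone, the new loss $J$ can be driven to zero, and it tends to zero if and only if the networks converge in $H^{1,2}$. For Lipschitz data the error is $O(J^{3/10})$ in $H^{0,1}$ and $O(J^{1/10})$ in $H^{1,2}$, with no condition on the free boundary. Both exponents are optimal in every dimension. We also treat fully nonlinear, uniformly parabolic variational inequalities of Bellman type, and bound the error in $W^{1,2}_p$, $p>d+1$, by a power of the loss. Explicit examples show that neither change to the loss can be omitted.
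\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, neural network, Lewy--Stampacchia inequality, sharp error estimate, optimal control and stopping.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} 65K15, 68T07, 35K85, 35K55, 60G40.

\section{Introduction}

Neural networks are now a common tool for partial differential equations in dimensions where grids are too expensive. They are also used for the variational inequalities of optimal stopping. In that setting the value function is only part of the answer: the stopping region is also needed, and hedge ratios and optimal portfolios involve derivatives up to second order. It is therefore important to know what a small training loss says about these quantities.

The existing theory falls into three groups: 1. Discretization in time. 2. Weak or mixed formulations. 3. Minimization of the pointwise residual. We describe the closest results in each group and their limitations.

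In the first group, \cite{hure} solve reflected backward stochastic differential equations with one network for each time step. Their bounds concern the value and its gradient, and include a time discretization error.

In the second group, \cite{alphonse}, \cite{acosta} and \cite{khan} study elliptic obstacle problems through minimax, first-order least-squares and mixed formulations. For parabolic problems, \cite{repin} bound the energy error of any admissible function, and \cite{carvajal} give a space-time least-squares method. \cite{damircheli} builds on these works to certify neural approximations of the state and the flux, and shows that the certificate can be made arbitrarily small. His bounds have explicit constants and allow rougher data than we do. They apply to linear operators and the energy norm, and, as he points out, they control neither the multiplier nor the free boundary.

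In the third group, \cite{sirignano}, \cite{ito} and \cite{nakano} prove convergence for equations without an obstacle. The starting point of the present paper is \cite{zhao}, who treat $\min\{\cG[u],u-g\}=0$ for a linear parabolic operator $\cG$. They train a single network $f$ on the residual $\min\{\cG[f],f-g\}$, together with fractional Sobolev norms on the boundary. Their main result, Theorem 5, gives networks whose losses tend to zero and which converge to $u$ in $H^{0,1}$. It requires $u\in C^{1,2}$ (their Assumption 2), which fails at a typical free boundary. It also requires uniform $H^1$ and piecewise $H^2$ bounds on the residuals, and a boundary identity for them (their Assumptions 3 and 4). The loss does not enforce these conditions. No rate is given, and nonlinear inequalities that cannot be linearized by duality are left open.

In this paper we remove these three assumptions and strengthen the conclusion. The loss has to change, because the minimum residual does not detect a large positive $\cG[f]$ on a thin set. We exclude such spikes with the classical inequality $0\le\cG[u]\le(\cG[g])^+$ of \cite{lewy}; see \cite{charrier} for the parabolic case. Its right-hand side is known before training, so violations of it can be penalized.

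The first difficulty is that a bound on $\cG[f]$ normally gives only weak convergence of second derivatives. Here $\cG[u]$ lies almost everywhere at an endpoint of the interval $[0,(\cG[g])^+]$, and weak convergence to an extreme point is strong, a principle due to \cite{visintin}. We make this quantitative by showing that $\cG[u]$ has bounded variation up to the boundary, adapting an elliptic argument of \cite{brezisK}. The resulting bound can be fed back into the energy estimate, and the two together give the optimal exponents.

The second difficulty is that a nonlinear operator does not commute with weak limits. We show that, on most small cylinders, the error is nearly a subsolution or nearly a supersolution of a linear equation with measurable coefficients. We then apply an estimate of \cite{krylov}, whose elliptic counterpart goes back to \cite{lin}. Estimates of this kind were combined with obstacle problems in homogenization by \cite{csw}, and applied to derivatives of solutions by \cite{ass}.

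Our results are the following. Theorem \ref{thm:equiv} shows that the new loss tends to zero exactly when the networks converge in $H^{1,2}$. Theorem \ref{thm:rates} gives rates, and Theorem \ref{thm:sharp} shows that for Lipschitz data they are optimal. Corollary \ref{cor:min} recovers the stopping region. Theorem \ref{thm:whole} covers the whole space without truncation or subsequences, and Theorem \ref{thm:bellman} covers Bellman operators with controlled diffusion. We know of no earlier bound on second derivatives in terms of a training loss for parabolic variational inequalities.

Section \ref{sec:model} introduces the loss, Section \ref{sec:conv} states the linear results, and Section \ref{sec:app} states the nonlinear one. Section \ref{sec:ex} presents the examples. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:end} lists what remains open.

{\bf Notations}. For an open set $\Omega\subset\bR^d$ with boundary $\Gamma$ and outward normal $\nu$, let $\Omega_T=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$ and $\partial_p\Omega_T=(\{0\}\times\overline\Omega)\cup\Sigma$. The symbols $\nabla$ and $D^2$ refer to $x$, and $a:D^2y=\sum a_{ij}\partial_{x_ix_j}y$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega_T)$ and $\fint$ for an average. Constants $C$ may depend on the operator, $g$, $\Omega$, $T$ and $p$, but never on the approximation $f$.

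{\bf Sobolev spaces}. Put $|y|_*=|y|+|\nabla y|+|D^2y|+|\partial_ty|$. The space $W^{1,2}_p$ consists of the functions with $|y|_*\in L^p(\Omega_T)$. We write $H^{1,2}=W^{1,2}_2$, $H^{0,1}=L^2(0,T;H^1(\Omega))$ and
\[
\|y\|_V^2=\sup_{0\le t\le T}\|y(t,\cdot)\|^2_{L^2(\Omega)}+\|y\|^2_{H^{0,1}}.
\]
For $p\ge2$, boundary values are measured in the standard Sobolev--Slobodeckij norms, with the time index written first:
\[
B_p(y)^p=\|y(0,\cdot)\|^p_{W_p^{2-2/p}(\Omega)}+\|y\|^p_{W_p^{1-1/(2p),\,2-1/p}(\Sigma)}.
\]
For $p=2$ these are the norms of $H^1(\Omega)$ and $H^{3/4,3/2}(\Sigma)$.

\section{Model Formulation and Loss Function}\label{sec:model}

We study the problem
\begin{equation}\label{eq:VI}
\min\{\cG[u],u-g\}=0\ \text{ a.e. in }\Omega_T,\qquad u=g\ \text{ on }\partial_p\Omega_T,
\end{equation}
where, except in Section \ref{sec:app} and its proofs,
\[
\cG[y]=\partial_ty-a(t,x):D^2y+b(t,x)\cdot\nabla y+c(t,x)y.
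\]

\begin{assumption}\label{as:basic}\mbox{}
\begin{itemize}
\item $\Omega$ is a bounded domain with $C^2$ boundary.
\item $a$ is symmetric and continuous on $\overline{\Omega}_T$, and $a\ge\lambda_0I$ for some $\lambda_0>0$.
\item $\nabla a$, $b$ and $c$ are bounded.
\item $g\in H^{1,2}$ and $\cG[g]$ is bounded.
\end{itemize}
\end{assumption}

This is weaker than Assumption 1 of \cite{zhao}. Let $\cS=\{u=g\}$ be the stopping region, and put
\[
h=(\cG[g])^+.
\]
Fix a bounded nonconstant activation function $\psi\in C^2(\bR)$. Let $\fC^n(\psi)$ be the set of networks $\sum_{i=1}^n\beta_i\psi(\alpha_i\cdot(t,x)+c_i)$, and let $\fC(\psi)=\bigcup_n\fC^n(\psi)$. For $f\in W^{1,2}_p$ define
\begin{equation}\label{eq:J}
J_p(f)=\|\min\{\cG[f],f-g\}\|_p^p+\|(\cG[f]-h)^+\|_p^p+B_p(f-g)^p,\qquad J=J_2.
\end{equation}
In the same notation, the loss of \cite{zhao} is
\[
J_0(f)=\|\min\{\cG[f],f-g\}\|_2^2+B_2(f-g)^2+\|\partial_\nu(f-g)\|^2_{H^{1/4,1/2}(\Sigma)}.
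\]
Thus $J$ omits the normal derivative and contains one new term, which needs no further derivative of the network. Sampling densities bounded above and away from zero would only change the constants below.

\begin{theorem}\label{thm:loss}
Under Assumption \ref{as:basic}, problem \eqref{eq:VI} has a unique solution $u\in H^{1,2}$, and
\begin{equation}\label{eq:LS}
\cG[u]=h\one_{\cS}\quad\text{a.e.}
\end{equation}
Moreover $J(f)\le C\|f-u\|^2_{H^{1,2}}$ for all $f\in H^{1,2}$, and $\inf_{\fC^n(\psi)}J\to0$ as $n\to\infty$.
\end{theorem}
\begin{proof}See \ref{pf:loss}.\end{proof}

\begin{remark}
Existence and \eqref{eq:LS} are classical; we include the short proof because we use the construction later. By \eqref{eq:LS}, $\cG[u]$ jumps across any surface that separates $\cS$ from its complement and on which $h$ is continuous and positive. The condition $u\in C^{1,2}$ excludes all such free boundaries.
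\end{remark}

\section{Strong Convergence and Error Estimates}\label{sec:conv}

The estimates of this section hold for every $f\in H^{1,2}$. They therefore apply to any architecture and any training method.

\subsection{Bounded Domain}

\begin{theorem}\label{thm:equiv}
Under Assumption \ref{as:basic}, every sequence $\{f_n\}\subset H^{1,2}$ satisfies
\[
J(f_n)\to0\quad\Longleftrightarrow\quad f_n\to u\ \text{ strongly in }H^{1,2}.
\]
Moreover $\|f-u\|_V\le C\big(J(f)^{1/4}+J(f)^{1/2}\big)$ for every $f\in H^{1,2}$.
\end{theorem}
\begin{proof}See \ref{pf:equiv}.\end{proof}

Either of the next two conditions improves the exponent $1/4$ and gives a rate for the second derivatives. The first is still contained in Assumption 1 of \cite{zhao}.

\begin{assumption}\label{as:holder}
$c\ge0$, and $a,b,c,g,\partial_tg,\nabla g,D^2g$ are H\"older continuous on $\overline\Omega_T$.
\end{assumption}

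\begin{assumption}\label{as:lip}
$\Gamma$ is smooth, and $a,b,c,\cG[g]$ are Lipschitz continuous on $\overline\Omega_T$.
\end{assumption}

\begin{theorem}\label{thm:rates}
Let Assumption \ref{as:basic} hold, and let $f\in H^{1,2}$ satisfy $J(f)\le1$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:holder} there is $s\in(0,1/2]$, independent of $f$, such that
\begin{equation}\label{eq:rates}
\|f-u\|_V\le CJ(f)^{\frac{1+s}{4+2s}},\qquad \|f-u\|_{H^{1,2}}\le CJ(f)^{\frac{s}{4+2s}}.
\end{equation}
\item[(ii)] Under Assumption \ref{as:lip}, \eqref{eq:rates} holds with $s=1/2$, that is,
\[
\|f-u\|_V\le CJ(f)^{3/10},\qquad \|f-u\|_{H^{1,2}}\le CJ(f)^{1/10}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{pf:rates}.\end{proof}

The free boundary may be singular, and $\cG[g]$ may vanish or change sign. Since $\cG[f]$ converges strongly, the stopping region can be read from the network without tuning a threshold.

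\begin{corollary}\label{cor:min}
Let Assumption \ref{as:basic} hold, and let $f_n\in\fC^n(\psi)$ satisfy $J(f_n)-\inf_{\fC^n(\psi)}J\to0$. Then $J(f_n)\to0$ and $f_n\to u$ in $H^{1,2}$. The sets $\cS_n=\{\cG[f_n]>h/2\}$ satisfy
\[
\int_{\cS_n\triangle\cS}h^2\,dx\,dt\le4\|\cG[f_n-u]\|_2^2\to0 .
\]
Under Assumption \ref{as:lip} this integral is $O(J(f_n)^{1/5})$.
\end{corollary}
\begin{proof}
By \eqref{eq:LS}, $|\cG[f_n]-\cG[u]|\ge h/2$ a.e. on $\cS_n\triangle\cS$. The rest follows from Theorems \ref{thm:loss}--\ref{thm:rates}.
\end{proof}

\subsection{Unbounded Domain}

Now let $\Omega=\bR^d$, so that $\partial_p\Omega_T=\{0\}\times\bR^d$. Fix $M>0$, put $\varrho(x)=\exp(-M\sqrt{1+|x|^2})$, and define
\[
J_\varrho(f)=\|\varrho\min\{\cG[f],f-g\}\|_2^2+\|\varrho(\cG[f]-h)^+\|_2^2+\|\varrho\,(f-g)(0,\cdot)\|^2_{H^1(\bR^d)}.
\]

\begin{theorem}\label{thm:whole}
Let $a\ge\lambda_0I$ be symmetric and uniformly continuous, let $a,\nabla a,b,c$ and $\varrho\,\cG[g]$ be bounded, and let $\varrho g\in H^{1,2}$. Then \eqref{eq:VI} has a unique solution with $\varrho u\in H^{1,2}$. For any sequence with $\varrho f_n\in H^{1,2}$, we have $J_\varrho(f_n)\to0$ if and only if $\varrho(f_n-u)\to0$ in $H^{1,2}$. If $\psi'$ and $\psi''$ are bounded, then $\inf_{\fC(\psi)}J_\varrho=0$.
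\end{theorem}
\begin{proof}See \ref{pf:whole}.\end{proof}

\begin{remark}
With $M$ large, this applies to the dual variational inequality of the investment problem in \citet[Section 4]{zhao}, for both of their utilities. There $d=1$, so the whole sequence converges locally uniformly in $(t,x)$. The second derivative, which enters the optimal portfolio, converges locally in $L^2$.
\end{remark}

\section{Application to Optimal Control and Stopping Problems}\label{sec:app}

Suppose an agent controls the drift and the volatility of a diffusion, earns a running reward, and chooses when to stop. After reversing time, dynamic programming leads to \eqref{eq:VI} with
\begin{equation}\label{eq:bellman}
\cG[y]=\inf_{\alpha\in A}\{\cG^\alpha[y]-R^\alpha\},\qquad \cG^\alpha[y]=\partial_ty-a^\alpha:D^2y+b^\alpha\cdot\nabla y+c^\alpha y .
\end{equation}
We take $A$ countable, which covers separable control sets when the coefficients are continuous in the control. The function $h$ and the loss $J_p$ are defined as before.

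\begin{assumption}\label{as:bellman}\mbox{}
\begin{itemize}
\item $\Omega$ is a bounded domain with $C^2$ boundary.
\item $a^\alpha$ is symmetric, $\lambda_0I\le a^\alpha\le KI$, $|b^\alpha|\le K$ and $0\le c^\alpha\le K$.
\item For some $\beta\in(0,1)$, the functions $a^\alpha,b^\alpha,c^\alpha,R^\alpha$ are bounded in $C^\beta(\overline\Omega_T)$ uniformly in $\alpha$, and $g,\partial_tg,\nabla g,D^2g\in C^\beta(\overline\Omega_T)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:bellman}
Let Assumption \ref{as:bellman} hold and let $d+1<p<\infty$. Then \eqref{eq:VI} has a unique solution $u\in W^{1,2}_p$, and it satisfies \eqref{eq:LS}. We have $J_p(f)\le C\|f-u\|^p_{W^{1,2}_p}$ and $\inf_{\fC^n(\psi)}J_p\to0$. Conversely, there is $\kappa>0$ such that every $f\in W^{1,2}_p$ with $J_p(f)\le1$ satisfies
\[
\|f-u\|_\infty\le CJ_p(f)^{\frac1{p+d+1}},\qquad \|f-u\|_{W^{1,2}_p}\le CJ_p(f)^\kappa .
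\]
\end{theorem}
\begin{proof}See \ref{pf:bellman}.\end{proof}

\begin{remark}
For uniformly parabolic Bellman operators, this answers the question raised in the conclusions of \cite{zhao}, without any linear reformulation. Their primal investment equation has unbounded controls and is not uniformly parabolic, so it still has to be treated through its dual.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Optimality of the Exponents}

\begin{example}\label{ex:sharp}
Let $\Omega=(-1,1)$, $T=2$ and $\cG=\partial_t-\partial_x^2$. Let $x_*$ be smooth and nonincreasing, with $x_*(0)=1$ and $x_*=0$ on $[1,2]$. Take $g=-(1-x)(x_*(t)-x)^2$.
\end{example}

\begin{theorem}\label{thm:sharp}
In Example \ref{ex:sharp} there are $c_0>0$ and networks $f_\delta\in\fC(\psi)$ such that, for all small $\delta>0$,
\[
J(f_\delta)\le C\delta^5,\qquad \|f_\delta-u\|_{H^{0,1}}\ge c_0\delta^{3/2},\qquad \|f_\delta-u\|_{H^{1,2}}\ge c_0\delta^{1/2}.
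\]
Such examples, with smooth data, exist in every dimension. Hence neither exponent in Theorem \ref{thm:rates}(ii) can be increased.
\end{theorem}
\begin{proof}See \ref{pf:sharp}.\end{proof}

\subsection{Comparison with the Original Loss}

\begin{example}\label{ex:old}
Let $\Omega=(-2,2)$, $T=1$ and $\cG=\partial_t-\partial_x^2+1$. Take either {\rm(a)} $g=-t(4-x^2)$, for which $u=0$, or {\rm(b)} $g=1$, for which $u=1$. Both cases satisfy Assumptions 1 and 2 of \cite{zhao}.
\end{example}

\begin{proposition}\label{prop:old}\mbox{}
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:basic}, there exist networks with $J_0(f_n)\to0$ and $f_n\to u$ in $H^{0,1}$ if and only if $\partial_\nu u=\partial_\nu g$ on $\Sigma$. In that case every sequence with $J(f_n)\to0$ has both properties. The condition fails in Example \ref{ex:old}(a).
\item[(ii)] In Example \ref{ex:old}(b) there are networks with $J_0(f_n)\to0$ that converge in $L^2(\Omega_T)$ to a function different from $u$.
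\end{enumerate}
\end{proposition}
\begin{proof}See \ref{pf:old}.\end{proof}

By (i), the normal derivative has to be removed from the loss, and Corollary \ref{cor:min} implies the conclusion of \citet[Theorem 5]{zhao} whenever that conclusion is true. By (ii), their hypotheses on the networks cannot simply be dropped unless the loss is strengthened.

\section{Proofs}\label{sec:proofs}

Throughout this section we write
\[
k=\cG[g],\quad U=u-g,\quad \lambda=\cG[u],\quad w=\min\{\cG[f],f-g\},\quad m=(\cG[f]-h)^+.
\]
The definitions give
\begin{equation}\label{eq:box}
-|w|\le\cG[f]\le h+m .
\end{equation}
For bounded $\Omega$, let $O_r$ be the set of points of $\Omega_T$ at Euclidean distance more than $r$ from its complement. Then $|\Omega_T\setminus O_r|\le Cr$. We extend $h$ and $\lambda$ by zero, write $y_\xi=y(\cdot+\xi)$ for $\xi\in\bR^{1+d}$, and put
\[
\omega(r)=\sup_{|\xi|\le r}\|\lambda_\xi-\lambda\|_{L^1(\bR^{1+d})}.
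\]

\subsection{Known Results}

Let $\fL$ be the class of operators $\cL=\partial_t-a:D^2+b\cdot\nabla+c$ with measurable coefficients such that $a$ is symmetric, $\lambda_0I\le a\le KI$, $|b|\le K$ and $0\le c\le K$. We use the following facts.

\begin{itemize}
\item[(P1)] \citep[Lemmas II.3.3, II.3.4 and Section IV.9]{lsu}. Let $2\le p<\infty$ and $y\in W^{1,2}_p$. Then $B_p(y)\le C\|y\|_{W^{1,2}_p}$, and $y$ agrees on $\partial_p\Omega_T$ with some $\ell$ satisfying $\|\ell\|_{W^{1,2}_p}\le CB_p(y)$. The map $y\mapsto\partial_\nu y$ is bounded from $H^{1,2}$ to $H^{1/4,1/2}(\Sigma)$. The $W^{1,2}_p$ norm bounds a H\"older norm of $y$ if $p>d+1$, and of $\nabla y$ if $p>d+2$. Under Assumption \ref{as:basic}, $\cG$ is an isomorphism from $\{y\in W^{1,2}_p:y=0\text{ on }\partial_p\Omega_T\}$ onto $L^p$. The norm of its inverse depends on the coefficients only through $\lambda_0$, their bounds and the modulus of continuity of $a$. The statements on $B_2$ and on the isomorphism also hold on $\bR^d$, for coefficients as in Theorem \ref{thm:whole}.

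\item[(P2)] \citep[Theorems 3 and 4]{hornik}. Every $C^2$ function on $\bR^{1+d}$ can be approximated from $\fC(\psi)$, with its derivatives up to order two, uniformly on any compact set. Since smooth functions are dense in $W^{1,2}_p$, so is $\fC(\psi)$ for bounded $\Omega$. If $\psi'$ and $\psi''$ are bounded, then functions in $C_c^\infty(\bR^{1+d})$ can also be approximated, with derivatives up to order two, in $L^2(\mu)$ for any finite measure $\mu$.

\item[(P3)] (Aleksandrov--Krylov estimate, \citealp[Theorem 7.1]{lieberman}). If $\cL\in\fL$, $p>d+1$, $y\in W^{1,2}_p$ and $y\le0$ on $\partial_p\Omega_T$, then $\sup y\le C\|(\cL y)^+\one_{\{y>0\}}\|_{d+1}$.

\item[(P4)] \citep[Theorem 1.1 and Remark 1.3]{dkl}. Let Assumption \ref{as:bellman} hold, and let $d+1<p<\infty$, $\phi\in L^p$ and $\ell\in W^{1,2}_p$. For the operator \eqref{eq:bellman} there is a unique $y\in W^{1,2}_p$ with $\cG[y]=\phi$ and $y=\ell$ on $\partial_p\Omega_T$, and
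\[
\|y\|_{W^{1,2}_p}\le C\big(\|\phi\|_p+\|\ell\|_{W^{1,2}_p}+\sup\nolimits_\alpha\|R^\alpha\|_\infty\big).
\]

\item[(P5)] \citep{krylov}. Let $Z=(-1,1)\times\{|x|<1\}$ and $Z'=(-\frac14,0)\times\{|x|<\frac12\}$. There are $\gamma\in(0,1)$ and $C$, depending only on $d,\lambda_0,K$, with the following property. If $a$ is symmetric and measurable, $\frac12\lambda_0I\le a\le2KI$, $y\in W^{1,2}_p(Z)$ with $p>d+1$, and $\partial_ty-a:D^2y\le0$ in $Z$, then
\[
\int_{Z'}|\partial_ty-a:D^2y|^\gamma\le C\sup_Z|y|^\gamma .
\]
This also follows by applying to $-y$ the $W^{2,\varepsilon}$ estimate for supersolutions in \cite{daniel}.
\end{itemize}

We also use that $|y|_*=0$ a.e. on $\{y=0\}$ for $y\in H^{1,2}$. This is the usual property of Sobolev functions on level sets, applied first to $y$ and then to $\nabla y(t,\cdot)$.

\subsection{Proof of Theorem \ref{thm:loss}}\label{pf:loss}

Fix a smooth nonincreasing function $\theta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $H=h$, consider
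\begin{equation}\label{eq:pen}
\cG[U_n]+k=\Lambda_n:=H\theta(nU_n),\qquad U_n=0\ \text{ on }\partial_p\Omega_T .
\end{equation}
The right-hand side is Lipschitz in $U_n$. So (P1) and the contraction principle on short time intervals give a solution, bounded in $H^{1,2}$ uniformly in $n$. On $\{U_n<0\}$ we have $\cG[U_n]=H-k\ge0$. Testing with the negative part of $U_n$ and using Gronwall's lemma gives $U_n\ge0$. Hence $0\le\Lambda_nU_n\le H/n$.

Along a subsequence, $U_n\to U$ weakly in $H^{1,2}$ and locally strongly in $L^2$, and $\Lambda_n\to\cG[U]+k$ weakly in $L^2$. Both limits are nonnegative and their product vanishes. Thus $u=g+U$ solves \eqref{eq:VI}.

For any solution in $H^{1,2}$, we have $\cG[u]=0$ a.e. outside $\cS$. On $\cS$ we have $|u-g|_*=0$ a.e., so that $k=\cG[u]\ge0$. This proves \eqref{eq:LS} and $J(u)=0$. Uniqueness follows from the estimate in Theorem \ref{thm:equiv}, whose proof applies to any solution.

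The minimum and the positive part are Lipschitz functions, so by (P1)
\begin{equation}\label{eq:lipJ}
|J_p(f_1)^{1/p}-J_p(f_2)^{1/p}|\le C\|f_1-f_2\|_{W^{1,2}_p}.
\end{equation}
Taking $p=2$ and $f_2=u$, and using (P2), gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}\label{pf:equiv}

Put $\epsilon=J(f)^{1/2}$. By (P1) there is $\ell$ with $\ell=f-g$ on $\partial_p\Omega_T$ and $\|\ell\|_V+\|\ell\|_{H^{1,2}}\le C\epsilon$. Replacing $f$ by $f-\ell$ changes the errors by at most $C\epsilon$. By \eqref{eq:lipJ} we may therefore assume that $z=f-u$ vanishes on $\partial_p\Omega_T$ and that $\|w\|_2+\|m\|_2\le C\epsilon$. Write $E=\|z\|_V$ and $S=\|z\|_{H^{1,2}}$. From (P1) and \eqref{eq:box},
\begin{equation}\label{eq:Sbound}
S\le C\|\cG[z]\|_2\le C(1+\epsilon).
\end{equation}

\emph{Step 1: the energy inequality.} The functions $\cG[f]-w$ and $f-g-w$ are nonnegative and have zero product. The same is true of $\lambda$ and $U$. Hence
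\[
(\cG[z]-w)(z-w)=-(\cG[f]-w)U-\lambda(f-g-w)\le0,
\]
which gives $z\,\cG[z]\le w(z+\cG[z])$ a.e. Integration by parts yields, for every $t$,
\[
\frac12\int_\Omega z(t,\cdot)^2+\frac{\lambda_0}2\int_0^t\!\!\int_\Omega|\nabla z|^2\le C\int_0^t\!\!\int_\Omega z^2+\int_0^t\!\!\int_\Omega z\,\cG[z].
\]
The last term is at most $C\epsilon S$. By Gronwall's lemma,
\begin{equation}\label{eq:energy}
E^2\le C\epsilon S .
\end{equation}
Together with \eqref{eq:Sbound}, this proves the bound on $\|f-u\|_V$.

\emph{Step 2: the endpoint inequality.} Let $\mu=\min\{(\cG[f])^+,h\}$ and $e=\cG[f]-\mu$. Then $0\le\mu\le h$ and $|e|\le|w|+m$. Put $\sigma=h-2\lambda$, which does not depend on $f$. We claim that
\[
(\mu-\lambda)^2\le\sigma(\mu-\lambda)\quad\text{a.e.}
\]
By \eqref{eq:LS} there are only two cases. If $\lambda=0$, the claim reads $\mu^2\le h\mu$. If $\lambda=h$, it reads $(h-\mu)^2\le h(h-\mu)$. Both hold because $0\le\mu\le h$. Since $\mu-\lambda=\cG[z]-e$, it follows that
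\[
\|\cG[z]\|_2^2\le2\|e\|_2^2+2\int_{\Omega_T}\sigma(\cG[z]-e).
\]
As $\sigma\in L^2$, we obtain
\begin{equation}\label{eq:endpoint}
S^2\le C\Big(\epsilon+\epsilon^2+\Big|\int_{\Omega_T}\sigma\,\cG[z]\Big|\Big).
\end{equation}

\emph{Step 3: convergence.} Suppose $J(f_n)\to0$. By \eqref{eq:Sbound} and \eqref{eq:energy}, the errors $z_n$ are bounded in $H^{1,2}$ and tend to zero in $L^2$. So they tend to zero weakly in $H^{1,2}$, and the integral in \eqref{eq:endpoint} tends to zero. Hence $z_n\to0$ strongly. The converse is part of Theorem \ref{thm:loss}. \qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}

To estimate the integral in \eqref{eq:endpoint} we need some regularity of $\lambda$.

\begin{lemma}\label{lem:BV}
Under Assumptions \ref{as:basic} and \ref{as:lip}, $\omega(r)\le Cr$.
\end{lemma}

\begin{proof}
In \eqref{eq:pen}, replace $a,b,c,k$ by smooth approximations that converge uniformly as $n\to\infty$ and have uniformly bounded Lipschitz constants. Let $H$ be a constant that bounds all the approximations of $|k|$. The argument of Section \ref{pf:loss} and uniqueness show that $\Lambda_n\to\lambda$ weakly in $L^2$. By (P1), $U_n$ is bounded in $W^{1,2}_q$ for each $q<\infty$, so $U_n$ and $\nabla U_n$ are uniformly bounded. By Schauder theory, $U_n$ is smooth on $(0,T]\times\overline\Omega$. We omit the index $n$ on the coefficients. All constants below are independent of $n$.

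Put $\chi=-nH\theta'(nU_n)\ge0$. Let $\partial$ be a first derivative in $t$ or $x$, and let $y=\partial U_n$. Then $\partial\Lambda_n=-\chi y$, and
\begin{equation}\label{eq:diff}
\partial_ty-a:D^2y+b\cdot\nabla y+\chi y=F:=\partial a:D^2U_n-\partial b\cdot\nabla U_n-\partial(cU_n)-\partial k,
\end{equation}
where $\|F\|_2\le C$.

Apply (P1) with the bounded source $\Lambda_n-k$ cut off after time $t_1$. This gives $\int_0^{t_1}\!\int_\Omega|\partial_tU_n|^2\le Ct_1$. So there are arbitrarily small $t_0>0$ with $\|\partial_tU_n(t_0,\cdot)\|_{L^2(\Omega)}\le C$; fix one. The function $y=\partial_tU_n$ vanishes on $\Sigma$. Testing \eqref{eq:diff} with it and using $\chi\ge0$ gives
\begin{equation}\label{eq:grady}
\int_{t_0}^T\!\!\int_\Omega|\nabla y|^2\le C .
\end{equation}
For $y=\nabla U_n$, \eqref{eq:grady} follows from the $H^{1,2}$ bound.

Let $y$ be either $\partial_tU_n$ or the vector $\nabla U_n$, and put $N=(|y|^2+\tau^2)^{1/2}$ with $0<\tau\le1$. By convexity and \eqref{eq:diff},
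\[
\partial_tN-a:D^2N+b\cdot\nabla N+\chi|y|^2/N\le|F| .
\]
Integrate over $(t_0,T)\times\Omega$, and use $|\nabla N|\le|\nabla y|$ and \eqref{eq:grady}. We find
\begin{equation}\label{eq:kato}
\int_{t_0}^T\!\!\int_\Omega\chi\frac{|y|^2}N\le C+\int_{t_0}^T\!\!\int_\Gamma a\nu\cdot\nabla N .
\end{equation}
For $y=\partial_tU_n$ the boundary term vanishes, because $y=0$ on $\Sigma$.

Now let $y=\nabla U_n$. Let $\Pi=I-\nu\otimes\nu$, and let $a_\top=\Pi a\nu$ be the tangential part of $a\nu$. On $\Sigma$ we have $\nabla U_n=(\partial_\nu U_n)\nu$, and so $\nabla N=(\partial_\nu U_n/N)\,D^2U_n\,\nu$. Splitting $a$ into normal and tangential blocks gives
\[
a:D^2U_n=(a\nu+a_\top)\cdot D^2U_n\,\nu+(\Pi a\Pi):D^2U_n .
\]
Therefore
\[
a\nu\cdot\nabla N=\frac{\partial_\nu U_n}N\big(a:D^2U_n-(\Pi a\Pi):D^2U_n\big)-a_\top\cdot\nabla N .
\]
On $\Sigma$ the equation reads $a:D^2U_n=b\cdot\nabla U_n+k-\Lambda_n$, which is bounded. Differentiating $U_n=0$ twice along $\Gamma$ gives $|\Pi D^2U_n\Pi|\le C|\partial_\nu U_n|\le C$. Finally, integration by parts on the closed manifold $\Gamma$ gives
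\[
-\int_\Gamma a_\top\cdot\nabla N=\int_\Gamma N\operatorname{div}_\Gamma a_\top\le C .
\]
(For $d=1$ there are no tangential terms.) So the right-hand side of \eqref{eq:kato} is bounded in both cases.

Letting $\tau\to0$ and then $t_0\to0$, we obtain $\|\partial_t\Lambda_n\|_1+\|\nabla\Lambda_n\|_1\le C$. Since $0\le\Lambda_n\le H$, the extensions of $\Lambda_n$ by zero have uniformly bounded variation on $\bR^{1+d}$. Hence $\|(\Lambda_n)_\xi-\Lambda_n\|_{L^1}\le C|\xi|$, and this passes to the weak limit.
\end{proof}

Under Assumption \ref{as:holder}, Assumption \ref{as:bellman} holds with a single control. Lemma \ref{lem:mod} below, whose proof does not use the present theorem, then bounds $\omega(r)$ by a positive power of $r$. The function $h$ is H\"older continuous on $\overline\Omega_T$ in case (i) and Lipschitz in case (ii). Since $\sigma=h-2\lambda$ is bounded, we conclude that
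\begin{equation}\label{eq:sigma}
\|\sigma_\xi-\sigma\|^2_{L^2(\bR^{1+d})}\le C\|\sigma_\xi-\sigma\|_{L^1(\bR^{1+d})}\le C|\xi|^{2s},
\end{equation}
with some $s\in(0,1/2]$ in case (i) and with $s=1/2$ in case (ii).

Keep the notation of Section \ref{pf:equiv}; we may assume $0<\epsilon\le1$. For $0<\delta\le1$, let $\phi\in C_c^\infty(\Omega_T)$ be the mollification of $\sigma\one_{O_{2\delta}}$ at radius $\delta$ in $\bR^{1+d}$. We have $\|\sigma-\sigma\one_{O_{2\delta}}\|_2\le C\delta^{1/2}$. Together with \eqref{eq:sigma}, this gives
\[
\|\sigma-\phi\|_2\le C\delta^s,\qquad\|\phi\|_{H^1(\Omega_T)}\le C\delta^{s-1}.
\]
One integration by parts in $t$ and one in $x$ show that $|\int\phi\,\cG[z]|\le C\|\phi\|_{H^1(\Omega_T)}E$. So \eqref{eq:endpoint} and \eqref{eq:energy} yield
\[
S^2\le C\big(\epsilon+\delta^sS+\delta^{s-1}\epsilon^{1/2}S^{1/2}\big).
\]
Choose $\delta=\epsilon^{1/(2+s)}$. Then
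\[
S^2\le C\big(\delta^{2+s}+\delta^sS+\delta^{3s/2}S^{1/2}\big),
\]
and Young's inequality gives $S\le C\delta^s=C\epsilon^{s/(2+s)}$. Inserting this in \eqref{eq:energy} gives $E\le C\epsilon^{(1+s)/(2+s)}$. Since $\epsilon=J(f)^{1/2}$, this is \eqref{eq:rates}. \qed

\subsection{Proof of Theorem \ref{thm:whole}}\label{pf:whole}

We have $|\nabla\varrho|+|D^2\varrho|\le C\varrho$. So the operator $y\mapsto\varrho\,\cG[y/\varrho]$ has leading coefficient $a$ and bounded lower-order coefficients. For this operator and the obstacle $\varrho g$, the loss \eqref{eq:J} of $\varrho f$ is exactly $J_\varrho(f)$. Apart from the density of networks, the proofs of Theorems \ref{thm:loss} and \ref{thm:equiv} use only (P1), integration by parts and $k\in L^2\cap L^\infty$. They apply unchanged on $\bR^d$ and give the first two claims.

For the last claim, approximate $\varrho u$ in $H^{1,2}$ by $\varrho\phi$ with $\phi\in C_c^\infty(\bR^{1+d})$. Then apply (P2) to $\phi$ with the finite measure $\one_{(0,T)}\varrho^2\,dx\,dt$. \qed

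\subsection{Proof of Theorem \ref{thm:bellman}}\label{pf:bellman}

For any $y_1,y_2\in W^{1,2}_p$ there is $\cL\in\fL$ with
\begin{equation}\label{eq:lin}
\cG[y_1]-\cG[y_2]=\cL(y_1-y_2).
\end{equation}
Indeed, the left-hand side lies between the minimum and the maximum of $\cL(y_1-y_2)$ over the compact convex set of admissible coefficients, and both are attained by measurable choices.

For $X\in\bR^{1+d}$ and $0<r\le1$, let $Z_r(X)$ and $Z'_r(X)$ be the images of $Z$ and $Z'$ under $(t,x)\mapsto X+(r^2t,rx)$. Both lie within distance $2r$ of $X$. Put $[\phi]_{X,r}=(\fint_{Z_r(X)}|\phi|^p)^{1/p}$. For $\phi\ge0$, Fubini's theorem and H\"older's inequality give
\begin{equation}\label{eq:fubini}
\int_{O_{5r}}\phi\le\int_{O_{3r}}\Big(\fint_{Z_r'(X)}\phi\Big)dX,\qquad
\int_{O_{3r}}[\phi]_{X,r}^\gamma\,dX\le C\|\phi\|^\gamma_{L^p(O_r)} .
\end{equation}
The first lemma is a standard consequence of (P5). Only the positive part of $\cL z$ appears in it.

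\begin{lemma}\label{lem:one}
For $\cL\in\fL$, $0<r\le1$ and $z\in W^{1,2}_p(Z_r(X))$,
\[
\fint_{Z'_r(X)}|z|_*^\gamma\le C\Big(r^{-2}\sup_{Z_r(X)}|z|+\big[(\cL z)^++|\nabla z|\big]_{X,r}\Big)^\gamma .
\]
\end{lemma}

\begin{proof}
Let $\phi=(\partial_tz-a:D^2z)^+$, so that $\phi\le(\cL z)^++K(|\nabla z|+|z|)$. By parabolic scaling it suffices to prove that
\begin{equation}\label{eq:unit}
\int_{Z'}(|\partial_tz|+|D^2z|)^\gamma\le C\big(\sup_Z|z|+\|\phi\|_{L^p(Z)}\big)^\gamma .
\end{equation}
Put $\tilde a=a+\frac{\lambda_0}2D^2z/|D^2z|$, using the Frobenius norm and $0/0=0$, and let $\tilde\cL=\partial_t-\tilde a:D^2$. Then $\tilde\cL z\le\phi-\frac{\lambda_0}2|D^2z|$, and hence
\[
|\partial_tz|+|D^2z|\le C(\phi+|\tilde\cL z|).
\]
Use (P4) on $Z$ to solve $\partial_ty-\sup_{\bar a}\bar a:D^2y=\phi$ with zero boundary data, where $\bar a$ runs over the symmetric matrices between $\frac12\lambda_0I$ and $2KI$. Then $\sup|y|+\|y\|_{W^{1,2}_p(Z)}\le C\|\phi\|_{L^p(Z)}$ and $\tilde\cL y\ge\phi$. So $\tilde\cL(z-y)\le0$, and (P5) applied to $z-y$ gives \eqref{eq:unit}.
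\end{proof}

\begin{lemma}\label{lem:exist}
Problem \eqref{eq:VI} has a solution that belongs to $W^{1,2}_q$ for every $q<\infty$. Every solution in $W^{1,2}_p$ satisfies \eqref{eq:LS}.
\end{lemma}

\begin{proof}
Send $y\in C(\overline\Omega_T)$ to the solution of $\cG[\,\cdot\,]=h\theta(n(y-g))$ with boundary data $g$. This map is continuous by (P3), and has relatively compact range by (P4) and (P1). Schauder's theorem gives a fixed point $u_n$. On $\{g>u_n\}$ we have $\cG[g]-\cG[u_n]=k-h\le0$, so $u_n\ge g$ by (P3).

The $u_n$ are bounded in every $W^{1,2}_q$. A subsequence converges weakly in these spaces, and uniformly together with its gradients, to some $u\ge g$. The linear inequalities $\cG^\alpha[u_n]\ge R^\alpha$ pass to the limit, so $\cG[u]\ge0$.

Let the closure of $Z_r(X)$ lie in $\Omega_T\cap\{u>g\}$. For large $n$ we have $\cG[u_n]=0$ there. By \eqref{eq:lin}, $\cL_n(u_n-u)=-\cG[u]\le0$ for some $\cL_n\in\fL$. Lemma \ref{lem:one} gives
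\[
\fint_{Z'_r(X)}|\cG[u]|^\gamma\le C\fint_{Z'_r(X)}|u_n-u|_*^\gamma\to0 .
\]
Such cylinders $Z'_r(X)$ cover $\Omega_T\cap\{u>g\}$, so $u$ is a solution. Identity \eqref{eq:LS} follows as in Section \ref{pf:loss}.
\end{proof}

From now on $u$ is the solution constructed in Lemma \ref{lem:exist}.

\begin{lemma}\label{lem:mod}
Under Assumption \ref{as:bellman} there is $\beta'>0$ such that $\omega(\rho)\le C\rho^{\beta'}$ for all $\rho>0$.
\end{lemma}

\begin{proof}
Decrease $\beta$ so that $U,\nabla U\in C^\beta(\overline\Omega_T)$. Since $\omega$ is bounded, it suffices to consider $0<|\xi|\le1$. Put $r=|\xi|^{\beta/3}\ge|\xi|$. On $O_r$ define
\[
W=U_\xi-U,\qquad e=\cG[g+U_\xi]-\lambda_\xi .
\]
We have $g+U_\xi=u_\xi+(g-g_\xi)$, and $\lambda_\xi$ is the translated operator applied to $u_\xi$. So the H\"older bounds on the data give $|e|\le C|\xi|^\beta(1+|u_\xi|_*)$. Thus
\[
|W|+|\nabla W|\le Cr^3,\qquad\|e\|_{L^p(O_r)}\le Cr^3 .
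\]
By \eqref{eq:lin}, $\cL W=\lambda_\xi-\lambda+e$ for some $\cL\in\fL$. Also
\[
W(\lambda_\xi-\lambda)=-U_\xi\lambda-U\lambda_\xi\le0 .
\]

Let $\Psi(y)=(y^2+\tau^2)^{1/2}-\tau$ with $\tau>0$. This function is convex, $|\Psi'|\le1$, and $0\le\Psi(y)\le y\Psi'(y)$. Since $c\ge0$,
\[
\cL\Psi(W)\le\Psi'(W)\cL W\le|e|-|\Psi'(W)|\,|\lambda_\xi-\lambda| .
\]
In particular $(\cL\Psi(W))^+\le|e|$. Lemma \ref{lem:one} and \eqref{eq:fubini} give $\int_{O_{5r}}|\cL\Psi(W)|^\gamma\le Cr^\gamma$, uniformly in $\tau$. Using the displayed inequality again,
\[
\int_{O_{5r}}|\Psi'(W)|^\gamma|\lambda_\xi-\lambda|^\gamma\le Cr^\gamma .
\]
As $\tau\to0$, $|\Psi'(W)|$ increases to $1$ on $\{W\ne0\}$. On $\{W=0\}$ we have $\cL W=0$ a.e., so $|\lambda_\xi-\lambda|=|e|$ there. Hence $\int_{O_{5r}}|\lambda_\xi-\lambda|^\gamma\le Cr^\gamma$.

The function $\lambda_\xi-\lambda$ is bounded, and the part of its support outside $O_{5r}$ has measure at most $Cr$. The lemma follows with $\beta'=\beta\gamma/3$.
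\end{proof}

We now prove the theorem. Inequality \eqref{eq:lipJ} still holds and $J_p(u)=0$. This gives the upper bound on $J_p$, and (P2) gives $\inf_{\fC^n(\psi)}J_p\to0$. For the converse, let $\epsilon=J_p(f)^{1/p}\le1$ and $z=f-u$. Write $\cG[f]-\lambda=\cL z$ as in \eqref{eq:lin}. By (P1), $z$ agrees on $\partial_p\Omega_T$ with some $\ell$ such that $\|\ell\|_\infty+\|\ell\|_{W^{1,2}_p}\le C_1\epsilon$, where $C_1\ge1$.

\emph{Step 1: the uniform bound.} Let $\eta>0$ satisfy $\eta\ge C_1\epsilon$. On $\{z>\eta\}$ we have $f-g>\eta$. So either $|w|>\eta$, or $\cG[f]=w$. On $\{z<-\eta\}$, either $\lambda=0$, or $u=g$ and then $w\le z<-\eta$. By \eqref{eq:box} and $0\le\lambda\le h$, it follows that
\[
\pm\cL z\le|w|+m+h\one_{\{|w|>\eta\}}\quad\text{on }\{\pm z>\eta\}.
\]
Apply (P3) to $\pm z-\eta$, using $c\ge0$ and Chebyshev's inequality:
\[
\|z\|_\infty\le\eta+C\epsilon+C(\epsilon/\eta)^{p/(d+1)} .
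\]
If $\epsilon=0$, letting $\eta\to0$ gives $z=0$. Every solution has zero loss, so this proves uniqueness. If $\epsilon>0$, the choice $\eta=C_1\epsilon^{p/(p+d+1)}$ gives the stated uniform bound.

\emph{Step 2: the derivatives are small in measure.} Define $r\in(0,1]$ by $r^3=\epsilon^{p/(p+d+1)}$, so that $\|z\|_\infty\le Cr^3$ and $\epsilon\le r$. By (P4) and \eqref{eq:box}, $\|z\|_{W^{1,2}_p}\le C$. Interpolation gives $\|\nabla z\|_p\le Cr^{3/2}$. For $X\in O_{3r}$ put
\[
\vartheta(X)=\min\Big\{\fint_{Z_r(X)}\lambda,\ \fint_{Z_r(X)}(h-\lambda)\Big\}.
\]
By \eqref{eq:LS}, $\lambda$ vanishes a.e. where $h-\lambda\ne0$. So for a.e. pair of points $Y,Y'$,
\[
\lambda(Y)\,(h-\lambda)(Y')\le\|h\|_\infty|\lambda(Y)-\lambda(Y')| .
\]
Average over $Y,Y'\in Z_r(X)$ and integrate in $X$. This gives $\int_{O_{3r}}\vartheta^2\le\|h\|_\infty\,\omega(4r)$.

By \eqref{eq:box}, $\cL z\le m+(h-\lambda)$ and $\cL(-z)\le|w|+\lambda$. On each cylinder, apply Lemma \ref{lem:one} to $z$ if the average of $h-\lambda$ is the smaller one, and to $-z$ otherwise. Since $h$ is bounded,
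\[
\fint_{Z'_r(X)}|z|_*^\gamma\le C\Big(r+\big[|w|+m+|\nabla z|\big]_{X,r}+\vartheta(X)^{1/p}\Big)^\gamma .
\]
Now use \eqref{eq:fubini}, $|\Omega_T\setminus O_{5r}|\le Cr$ and Lemma \ref{lem:mod}. For some $\kappa_1\in(0,1)$ we get
\begin{equation}\label{eq:measure}
\int_{\Omega_T}\min\{1,|z|_*\}\le C\big(r^\gamma+\omega(4r)^{\gamma/(2p)}\big)\le C\epsilon^{\kappa_1}.
\end{equation}

\emph{Step 3: the derivatives do not concentrate.} The coefficients of $\cL$ are only measurable, so no $W^{1,2}_p$ estimate is available for it. We use instead the homogeneous operator $\cG_0[z]=\inf_\alpha\cG^\alpha[z]$, with a splitting in the spirit of \cite{brezisL}. From the definitions,
\[
|\cG_0[z]|\le C|z|_*,\qquad|\cG_0[z]-\cG[f]|\le C(1+|u|_*).
\]
Combining these bounds with \eqref{eq:box},
\[
|\cG_0[z]|\le|w|+m+C(1+|u|_*)\min\{1,|z|_*\}.
\]
Since $|u|_*\in L^{2p}$, H\"older's inequality and \eqref{eq:measure} give $\|\cG_0[z]\|_p\le C\epsilon^{\kappa_1/(2p)}$. Finally, apply (P4) to $\cG_0$, for which $R^\alpha=0$:
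\[
\|z\|_{W^{1,2}_p}\le C\big(\|\cG_0[z]\|_p+\|\ell\|_{W^{1,2}_p}\big)\le C\epsilon^{\kappa_1/(2p)} .
\]
This is the claim, with $\kappa=\kappa_1/(2p^2)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

A direct computation gives
\[
k=2(1-x)+4(x_*-x)-2x_*'(1-x)(x_*-x),
\]
which is nonnegative for $x\le x_*(t)$. Therefore $u=-(1-x)\big((x_*-x)^+\big)^2$ solves \eqref{eq:VI}. For $t\ge1$ we have $U=(1-x)(x^+)^2$, $k=2-6x$ and $\lambda=k\one_{\{x<0\}}$.

Let $\Phi$ be the heat kernel, extended by zero to nonpositive times, and put
\[
\zeta(t,x)=c_1\big(\Phi(t-1,x+2)-\Phi(t-1,x-4)\big).
\]
On $\overline\Omega_T$ this function is smooth and nonnegative, and $\cG[\zeta]=0$. It vanishes for $t\le1$ and for $x=1$, and $\zeta(t,0)>0$ for $t>1$. Choose $c_1>0$ so that $\zeta\le1/4$.

Let $\Theta\in C^{1,1}(\bR)$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\Theta''(x)=-\operatorname{sign}x$ on $(-1,1)$. Then $0\le\Theta'\le1$. For $0<\delta\le1/6$ set
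\[
z=\delta^2\zeta(t,x)\Theta(x/\delta),\qquad f=u+z .
\]
We have $z\ge0$, and $z=0$ on $\partial_p\Omega_T$. Outside the strip $\{t>1,\ |x|<\delta\}$, either $f=u$, or $\cG[f]=0$ and $f\ge g$. So $w=m=0$ there.

Inside the strip, $h=k\ge1$, $0\le f-g\le C\delta^2$, and
\[
\cG[z]=\zeta\operatorname{sign}x-2\delta\,\partial_x\zeta\;\Theta'(x/\delta).
\]
Taylor's formula and $\zeta(t,x\pm2\delta)\ge0$ give $2\delta|\partial_x\zeta|\le\zeta+C\delta^2$. Up to an error $C\delta^2$, $\cG[z]$ thus lies in $[-\frac12,0]$ for $x<0$ and in $[0,\frac12]$ for $x>0$. It follows that $-C\delta^2\le\cG[f]\le h+C\delta^2$, and so $|w|+m\le C\delta^2$. The strip has measure $2\delta$, and hence $J(f)\le C\delta^5$.

In the strip we also have $\partial_xz=\delta\zeta\,\Theta'(x/\delta)+O(\delta^2)$ and $|\partial_x^2z|=\zeta+O(\delta)$. So there is $c_0>0$ with $\|\partial_xz\|_2\ge2c_0\delta^{3/2}$ and $\|\partial_x^2z\|_2\ge2c_0\delta^{1/2}$ for small $\delta$. By (P2) there is a network $f_\delta$ with $\|f_\delta-f\|_{H^{1,2}}\le\delta^3$. By \eqref{eq:lipJ} it has the required properties.

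For $d\ge2$ take $\Omega=\{1<|x|<3\}$ and $\cG=\partial_t-\Delta+(d-1)|x|^{-2}x\cdot\nabla$. On radial functions this is the one-dimensional heat operator. The same construction applies in the variable $|x|-2$. \qed

\subsection{Proof of Proposition \ref{prop:old}}\label{pf:old}

By (P1), $J_0$ is continuous on $H^{1,2}$.

(i) If $\partial_\nu U=0$ on $\Sigma$, then $J_0(u)=0$, and the claims follow from Theorems \ref{thm:loss} and \ref{thm:equiv}.

Conversely, suppose $J_0(f_n)\to0$ and $f_n\to u$ in $H^{0,1}$. Then $\nabla(f_n-g)\to0$ in $L^2(\Sigma)$. Let $\phi\in C^1_c((0,T)\times\overline\Omega)$ be nonnegative. Integrating by parts once, the interior terms tend to zero, and
\[
\int_{\Omega_T}\phi\,\cG[f_n-u]\to\int_\Sigma\phi\,(\nu\cdot a\nu)\,\partial_\nu U .
\]
The negative part of $\cG[f_n]$ tends to zero in $L^2$, so the limit is at least $-\int\phi\lambda$. Multiplying $\phi$ by cutoff functions that equal $1$ on $\Sigma$ and whose supports shrink to $\Sigma$, we obtain $\partial_\nu U\ge0$. Since $U\ge0$ and $U=0$ on $\Sigma$, we also have $\partial_\nu U\le0$. In Example \ref{ex:old}(a), $\partial_\nu U=-4t\neq0$.

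(ii) Let $P$ vanish on $(-\infty,0]$ and solve $P''=1+P+P'$ on $(0,\infty)$, with $P(0)=P'(0)=0$. Then $P$ is locally $C^{1,1}$, and $P,P',P''$ are positive on $(0,\infty)$. For $0<\delta<1$, let $\varphi_\delta$ be smooth and convex, with $\varphi_\delta(x)=|x|$ for $|x|\ge\delta$. Then $\varphi_\delta\ge|x|$ and $|\varphi_\delta'|\le1$. Put
\[
f_\delta=1+P(t-\varphi_\delta(x))\in H^{1,2}.
\]
This function equals $g$ at $t=0$ and near $\Sigma$, so the boundary terms of $J_0$ vanish.

Where $t<\varphi_\delta$ we have $f_\delta=g$ and $\cG[f_\delta]=1$, so $w=0$. Where $t>\varphi_\delta$,
\[
\cG[f_\delta]=\big(1-(\varphi_\delta')^2\big)P''+\varphi_\delta''P'\ge0,
\]
with equality for $|x|>\delta$. Therefore $0\le w\le P(1)\one_{\{|x|\le\delta\}}$, and $J_0(f_\delta)\le C\delta$. On the other hand, $f_\delta$ converges uniformly to $1+P(t-|x|)$, which differs from $u$. By (P2) and the continuity of $J_0$, the $f_\delta$ can be replaced by networks. \qed

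\section{Conclusions}\label{sec:end}

With the Lewy--Stampacchia bound added to the minimum residual, a vanishing loss is equivalent to convergence of the network together with all the derivatives that appear in the equation. This requires assumptions on the data only. It holds for linear operators on bounded domains and on the whole space, and for uniformly parabolic Bellman operators on bounded domains. For linear operators with Lipschitz data, the exponents $3/10$ and $1/10$ are the best possible for this loss.

Several questions remain. Our results concern the exact loss, and we have not analyzed sampling or optimization errors. The dependence of the constants on the dimension is not tracked, and the exponent $\kappa$ is not explicit. Degenerate operators are not covered, nor are obstacles with kinks, such as the put payoff.

\end{document}
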